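# The Exact Price of Universal Feasibility in Uniform Price Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a value-maximizing buyer who submits $m$ bid-quantity pairs in repeated uniform price auctions and must meet a return-on-investment (RoI) target in every round. Golrezaei and Sahoo showed that bids which meet the target against all competition lose at most a factor of 2, and that this is tight when the buyer's maximum demand $M$ is unbounded. We determine this factor, the price of universal feasibility (PoUF), exactly for every $m$ and every valuation curve. For the worst curve, we find its distance from 1 and from 2 up to absolute constants, for all $M>m$. We also obtain the leading constants in the two extreme regimes:

$$\mathrm{PoUF}=1+\Big(\frac{3+2\sqrt3}{24}+o(1)\Big)\frac{\ln(M/m)}{m}\quad\text{if }1\ll\ln(M/m)\ll m,$$

$$\mathrm{PoUF}=2-(1+o(1))\,\frac{2m-1}{m}\,M^{-1/(2m-1)}\quad\text{if }\ln(M/m)\gg m.$$

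In particular, universal feasibility is asymptotically free unless demand is exponential in $m$. This remains true against a benchmark that changes its bid in every round.

## 1 Introduction

A uniform price auction sells $K$ identical units to the $K$ highest bids and charges the lowest accepted bid for each unit. Golrezaei and Sahoo (2024) analyzed this format for a buyer who maximizes total value subject to an RoI constraint in each auction. They call a bid *universally feasible* (UF) if it satisfies the constraint whatever the competitors do.

**The Factor of Two.** Their Theorem 5.2 compares the best UF bid with the best bid that is feasible only on the realized history, both with at most $m$ pairs. The ratio is at most 2, and no smaller constant works for all valuation curves. However, the curves that approach 2 have demand exponential in $m$. The theorem does not say whether this is necessary, or what a given buyer stands to lose. We answer both questions.

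### 1.1 Our Contributions

**The Exact Price for Every Buyer.** Let $W_j$ be the value of $j$ units. Section 3 reduces the auction problem, without loss, to a game about rounding numbers down.

**Theorem 1.1** (Informal: Exact Price). *For every valuation curve, the PoUF is the worst-case loss factor when a distribution on $2m$ of the values $W_j$ is rounded down to the best $m$ of them. An explicit recursion solves this game on each support.*

**Sharp Dependence on Demand.** Let $\mathrm{PoUF}_m(M)$ be the worst case over curves with maximum demand $M$. Section 4 contains our main quantitative result.

**Theorem 1.2** (Informal: Sharp Bounds). *For all $M>m$,*

$$\mathrm{PoUF}_m(M)-1=\Theta\Big(\min\Big\{1,\frac{\ln(M/m)}m\Big\}\Big),\qquad 2-\mathrm{PoUF}_m(M)=\Theta\big(M^{-1/(2m-1)}\big).$$

*In the two extreme regimes, the leading constants are those in the abstract.*

The bounds are useful at small sizes. For $M\le80$, the range simulated by Golrezaei and Sahoo, they replace 2 by $1.41$ when $m=4$ and by $1.16$ when $m=10$.

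**Stronger Benchmarks.** Section 5 lets the two sides use different numbers of pairs.

**Theorem 1.3** (Informal: Dynamic Benchmark). *Against the best feasible bid for each separate round, the best fixed UF bid with $k<M$ pairs has worst-case ratio $1+\Theta(\ln(M/k)/k)$.*

### 1.2 Key Technical Challenges

The proof of the factor 2 replaces each benchmark pair by the better of two UF pairs. To find the exact price, we must instead select any $m$ of the $2m$ candidates and account for the value that each one recovers from the rounds of later candidates. Systematic sampling turns this selection into a linear problem.

The harder task is to optimize over the candidates. A geometric progression is the natural guess, but it is not extremal. Our tight instances for $1\ll\ln(M/m)\ll m$ join two progressions whose logarithmic steps are in ratio $\sqrt3:1$. The upper bound therefore needs an inequality that is tight at both spacings (Lemma 4).

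### 1.3 Related Work

**Universally Feasible Bidding.** The closest work is Golrezaei and Sahoo (2024, 2025). The later paper proves the tight ratio $2m/k$ for a UF bidder with $k\le m$ pairs, again with unbounded demand, and gives efficient no-regret algorithms. The earlier paper also has a history-dependent bound $2-\theta$, with no lower bound on $\theta$ in terms of $m$ and $M$.

We use two of their ideas: attaching two quantities to each benchmark pair, and alternating two kinds of rounds in lower bounds. Their tight instance already gives ratio $2-\frac{2m-1}{m}M^{-1/(2m-1)}$ in the limit of flat valuations, when $M$ is a $(2m-1)$th power. Our contribution in that regime is the matching upper bound.

**Approximation by Few Levels.** Our game with one level is the equal-revenue problem behind the booking bound of Ball and Queyranne (2009). Balcan and Constantin (2010) cover the area under a demand curve using several prices. Jin and Li (2026) use a randomly shifted grid to approximate a monotone function by a few steps. Our sharp constant depends on the additional fact that the target has only $2m$ steps. Systematic sampling is due to Madow (1949).

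**Multi-unit Auctions.** Brânzei et al. (2023) study learning for quasilinear bidders, and Kroll et al. (2026) study equilibrium welfare with budgets. These objectives differ from ours.

## 2 Model

We use the model of Golrezaei and Sahoo (2024), with ties broken in the bidder's favor as in their 2025 paper.

### 2.1 Uniform Price Auctions and Bids

The bidder has marginal values $v_1\ge\dots\ge v_M>0$ and target RoI $\gamma\ge0$. Put

$$W_j=\sum_{i\le j}v_i,\qquad c_j=\frac{W_j}{(1+\gamma)j},\qquad h=\max\{j:v_j=v_1\},$$

with $W_0=0$ and $c_{M+1}=0$. Then $c_1=\dots=c_h>c_{h+1}>\dots>c_{M+1}$. We assume $K>M$. All upper bounds also hold for $K=M$.

A bid with $m$ pairs has prices $b_1>\dots>b_m>0$ and cumulative quantities $0=Q_0<Q_1<\dots<Q_m\le M$. It offers $b_{(i)}=b_j$ for each unit $i\in(Q_{j-1},Q_j]$.

A round is described by the top $K$ competing bids $\beta_1\le\dots\le\beta_K$, with $\beta_{K+1}=\infty$. The bidder wins $r$ units, where $r$ is the largest $i\le Q_m$ with $b_{(i)}\ge\beta_i$, or 0 if there is none. She obtains value $W_r$. If $r\ge1$, the unit price is $\min\{b_{(r)},\beta_{r+1}\}$. The bid is *feasible* in the round if $r=0$ or this price is at most $c_r$. It is UF if it is feasible in every possible round.

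**Fact 1** (Golrezaei and Sahoo, 2024, Theorem 3.1). *A bid is UF if and only if $b_j\le c_{Q_j}$ for all $j$.*

### 2.2 The Price of Universal Feasibility

For a finite history $\mathcal B$ of rounds, we compare three total values:

- $V_k^*(\mathcal B)$, that of the best UF bid with at most $k$ pairs;
- $V_m^{\rm OPT}(\mathcal B)$, that of the best bid with at most $m$ pairs that is feasible throughout $\mathcal B$;
- $V^{\rm DYN}(\mathcal B)$, that of the best feasible bids chosen separately for each round.

With $0/0=1$, define

$$\mathrm{PoUF}_{m,k}(\mathbf v)=\sup_{\mathcal B}\frac{V_m^{\rm OPT}(\mathcal B)}{V_k^*(\mathcal B)},\qquad \mathrm{PoUF}_m(M)=\sup_{\mathbf v}\mathrm{PoUF}_{m,m}(\mathbf v),$$

where the last supremum is over curves with maximum demand $M$.

### 2.3 The Rounding Game

Let $X=\{x_1<\dots<x_n\}$ be a set of positive reals. Put $x_0=0$ and $\delta_i=1-x_{i-1}/x_i$. Let $\lfloor x\rfloor_S$ be the largest element of $S\cup\{0\}$ that is at most $x$. Define

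$$\varepsilon_k(X)=\max_\pi\ \min_{S\subseteq X,\ |S|\le k}\ \sum_i\pi_i\Big(1-\frac{\lfloor x_i\rfloor_S}{x_i}\Big),$$

where $\pi$ ranges over probability vectors.

Allowing $S$ to contain arbitrary positive reals does not change the minimum. Indeed, each element can be moved up to the nearest point of $X$, or dropped if it exceeds $x_n$. It follows that $\varepsilon_k(X)$ is nondecreasing in $X$ under inclusion.

## 3 Characterizing the Price of Universal Feasibility

For $\alpha\in(0,1]$, define successively

$$\bar p_i=\max_{0\le j<i}\left(\frac{\alpha x_i-x_j-\sum_{j<l<i}(x_l-x_j)\bar p_l}{x_i-x_j}\right)_+,\qquad N(X,\alpha)=\sum_{i=1}^n\bar p_i. \tag{1}$$

**Theorem 3.1** (Exact Price). *Let $\mathcal W=\{W_h,\dots,W_M\}$. For all $m,k\ge1$,*

$$\frac1{\mathrm{PoUF}_{m,k}(\mathbf v)}=1-\max_{X\subseteq\mathcal W,\ 1\le|X|\le2m}\varepsilon_k(X),\qquad \sup_{\mathcal B}\frac{V^{\rm DYN}(\mathcal B)}{V_k^*(\mathcal B)}=\frac1{1-\varepsilon_k(\mathcal W)}.$$

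*Moreover, $1-\varepsilon_k(X)$ is the largest $\alpha\in(0,1]$ with $N(X,\alpha)\le k$.*

**Corollary 3.2.** *The worst cases of both ratios over curves with maximum demand $M$ are obtained by replacing $\mathcal W$ with $[M]$. In particular,*

$$\mathrm{PoUF}_m(M)=\frac1{1-E},\qquad E=E(m,M):=\max_{X\subseteq[M],\ 1\le|X|\le2m}\varepsilon_m(X).$$

*Proof.* Since $W_j/W_i\ge j/i$ for $j\le i$, replacing each $W_j$ by $j$ can only increase the payoffs of the game. Conversely, the curve $(1,1-\eta,\dots,1-\eta)$ has $h=1$, and $W_j\to j$ as $\eta\downarrow0$. The value of a finite game is continuous in its payoffs. ∎

**Example 1.** For $X=[4]$ and $\alpha\in[\frac34,\frac45]$, the recursion gives $\bar p=(\alpha,\,2\alpha-1,\,\frac\alpha2,\,\frac{7\alpha}4-1)$. The sum equals 2 at $\alpha=16/21$, so $\mathrm{PoUF}_2(4)=21/16$.

### 3.1 Proof of Theorem 3.1: Exact Price

**Labeling the Rounds.** Fix a history and a benchmark that wins $r_t$ units in round $t$. Ignore rounds with $r_t=0$, and assume some round remains. Call $\ell_t\in\{h,\dots,M\}$ a *label* of round $t$ if

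$$r_t\le\ell_t\quad\text{and}\quad\beta^t_{r_t}\le c_{\ell_t}.$$

The price is at least $\beta^t_{r_t}$. By feasibility, $\max\{r_t,h\}$ is therefore always a label. We use it for the dynamic benchmark.

For a fixed bid with at most $m$ pairs, we use this label whenever $r_t$ equals some $Q_j$. If instead $Q_{j-1}<r_t<Q_j$, then $\beta^t_{r_t}\le b_j<\beta^t_{r_t+1}$. The price is then $b_j$, so $b_j\le c_{r_t}$. Hence $\max\{i:c_i\ge b_j\}$ is a label, and it depends only on $j$. Thus at most $2m$ distinct labels are needed.

**The Upper Bound.** Let $X=\{W_{\ell_t}\}_t\subseteq\mathcal W$. Let $\pi$ give each $x\in X$ the share of benchmark value earned in rounds with $W_{\ell_t}=x$. Take a best response $S\subseteq X$ to $\pi$. Submit the bid with cumulative quantities $\{Q:W_Q\in S\}$ and corresponding prices $c_Q$. It is UF by Fact 1.

Suppose $\lfloor W_{\ell_t}\rfloor_S=W_Q>0$. The first $Q$ unit bids are at least $c_Q\ge c_{\ell_t}\ge\beta^t_{r_t}$. So the value in round $t$ is at least

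$$\min\{W_Q,W_{r_t}\}\ge W_{r_t}\frac{\lfloor W_{\ell_t}\rfloor_S}{W_{\ell_t}}.$$

Summing over $t$, this bid earns at least a $1-\varepsilon_k(X)$ fraction of the benchmark.

**The Lower Bound.** Let $X=\{W_{i_1}<\dots<W_{i_n}\}\subseteq\mathcal W$ with $n\le2m$. Choose $\theta_l\in(c_{i_l+1},c_{i_l})$. Define a round of type $l$ as follows.

- If $l$ is odd, the lowest $i_l$ competing bids equal $\theta_l$ and the others exceed $c_1$.
- If $l$ is even, all competing bids equal $\theta_l$.

For $j\le\lceil n/2\rceil$, the benchmark uses $b_j=c_{i_{2j-1}}$ and $Q_j=i_{\min\{2j,n\}}$. It wins exactly $i_l$ units in type $l$. The price is $c_{i_l}$ for odd $l$. For even $l$ it is $\theta_l$, because $K>M$. So the benchmark is feasible.

Now take any UF bid with at most $k$ pairs, and let $S$ consist of the values $W_Q$ of its cumulative quantities. A pair ending at $Q>i_l$ has price at most $c_{i_l+1}<\theta_l$, so it wins nothing in type $l$. The bid therefore earns at most $\lfloor W_{i_l}\rfloor_S$ in that type.

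Repeat the types so that their shares of benchmark value approach a maximizing $\pi$. The resulting lower bound on the ratio tends to $1/(1-\varepsilon_k(X))$. For the dynamic benchmark, take $X=\mathcal W$ and use $V^{\rm DYN}\ge V_M^{\rm OPT}$.

**Solving the Game.** Write $p[j,i]=p_j+\dots+p_i$. The next two lemmas are proved in Appendix A.1.

**Lemma 1** (Systematic sampling). *For $p\in\mathbb R_{\ge0}^n$ there is a random $S\subseteq[n]$ with $|S|\le\lceil p[1,n]\rceil$, $\mathbb E|S|\le p[1,n]$, and*

$$\Pr[S\cap[j,i]=\emptyset]=(1-p[j,i])_+\quad\text{for all }j\le i.$$

**Lemma 2.** *For $\varepsilon\in[0,1)$, the following are equivalent.*

1. *$\varepsilon_k(X)\le\varepsilon$.*
2. *Some random $S\subseteq X$ has $\mathbb E|S|\le k$ and $\mathbb E\lfloor x_i\rfloor_S\ge(1-\varepsilon)x_i$ for all $i$.*
3. *Some $p\ge0$ with $p[1,n]\le k$ satisfies*

$$\sum_{j\le i}(x_j-x_{j-1})(1-p[j,i])_+\le\varepsilon x_i\qquad(i\in[n]). \tag{2}$$

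*For $p\ge0$, condition (2) is equivalent to*

$$\sum_{l=j+1}^i(x_l-x_j)p_l\ge(1-\varepsilon)x_i-x_j\qquad(0\le j<i\le n). \tag{3}$$

It remains to show that $\bar p$ minimizes $p[1,n]$ subject to (3), where $\alpha=1-\varepsilon$. By (1), $\bar p_i$ is the least nonnegative value allowed by the earlier coordinates, so $\bar p$ is feasible.

If another feasible $p$ first differs from $\bar p$ at $i$, then $p_i>\bar p_i$. Move the excess to $p_{i+1}$, or discard it if $i=n$. Constraints ending at or before $i$ still hold. In every later constraint, the coefficient of $p_{i+1}$ is at least that of $p_i$, so these hold too. Repeating this step turns $p$ into $\bar p$ without increasing its sum. ∎

## 4 Sharp Bounds on the Price of Universal Feasibility

Corollary 3.2 gives $\mathrm{PoUF}_m(M)=1$ for $M\le m$. For $M>m$, put

$$L=\ln(M/m),\qquad\zeta=M^{-1/(2m-1)},\qquad\kappa=\frac{3+2\sqrt3}{24}=0.2693\ldots$$

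**Theorem 4.1** (Sharp Bounds). *Let $M>m\ge1$.*

*(a) We have*

$$\frac19\min\Big\{1,\frac Lm\Big\}\le\mathrm{PoUF}_m(M)-1\le\frac{2L}m,\qquad\frac\zeta2\le2-\mathrm{PoUF}_m(M)\le4\zeta.$$

*(b) If $L\to\infty$ and $L/m\to0$, then $\mathrm{PoUF}_m(M)=1+(\kappa+o(1))L/m$.*

*(c) If $L/m\to\infty$, then $\mathrm{PoUF}_m(M)=2-(1+o(1))\frac{2m-1}m\zeta$. Here $m$ may be fixed or growing.*

*(d) The lost fraction $E=1-1/\mathrm{PoUF}_m(M)$ satisfies*

$$\frac12\Big(1-(2m/M)^{1/(2m-1)}\Big)\le E\le\frac\kappa m\big(1+(2m-1)(1-\zeta)\big).$$

Part (d) covers the window between (b) and (c). If $m\to\infty$ and $L/(2m)\to c\in(0,\infty)$, its two sides tend to $\frac12(1-e^{-c})$ and $2\kappa(1-e^{-c})$. These differ by less than 8%.

### 4.1 Proof of Theorem 4.1: Sharp Bounds

This section proves the upper bounds on the PoUF. The lower bounds are in Appendix B.

For bounds involving $\zeta$, monotonicity lets us assume that $X$ consists of exactly $n=2m$ reals in $[1,M]$. Then $\prod_{i\ge2}(1-\delta_i)=x_1/x_n\ge\zeta^{2m-1}$, and the AM–GM inequality gives

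$$\sum_{i\ge2}\delta_i\le(2m-1)(1-\zeta). \tag{4}$$

**Showing Part (a).** We use independent sampling.

**Lemma 3.** *If $\rho>1$ and $\sum_i\delta_i/(\rho-1+\delta_i)\le k$, then $1-\varepsilon_k(X)\ge1/\rho$.*

*Proof.* Include each $x_i$ independently with probability $p_i=\delta_i/(\rho-1+\delta_i)$. By induction,

$$\mathbb E\lfloor x_i\rfloor_S=p_ix_i+(1-p_i)x_{i-1}/\rho=x_i/\rho.$$

Now apply Lemma 2. ∎

For $X=[M]$ we have $\delta_i=1/i$. With $\rho=1+2L/m$, the sum in Lemma 3 is

$$\sum_{i=1}^M\frac1{1+(\rho-1)i}\le\frac{\ln(1+(\rho-1)M)}{\rho-1}=\frac{m\ln(1+2Le^L)}{2L}\le m.$$

The last step uses $2L\le e^L-e^{-L}$. Therefore

$$\frac1{1-\varepsilon_m([M])}\le1+\frac{2L}m. \tag{5}$$

By monotonicity, this proves the first upper bound.

For the second, take $X$ as in (4) and $\rho=2-(1-1/m)\zeta$. The function $\delta\mapsto\delta/(\rho-1+\delta)$ is increasing and concave. So the sum in Lemma 3 is at most

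$$\frac1\rho+\frac{(2m-1)(1-\zeta)}{\rho-\zeta}\le\frac{2m-(2m-1)\zeta}{\rho-\zeta}=m.$$

For $m\ge2$, this gives $\mathrm{PoUF}_m(M)\le2-\zeta/2$. For $m=1$, choose $\{x_1\}$ with probability $1/(1+\delta_2)$ and $\{x_2\}$ otherwise. Lemma 2 bounds the ratio by $1+\delta_2\le2-\zeta$.

**Showing Parts (b) and (d).** Let $a=(3-\sqrt3)/6$. The following inequality is the main step. Its proof is in Appendix A.2.

**Lemma 4.** *For $d,\mu\in\mathbb R_{\ge0}^n$ and $S\subseteq[n]$, let $C(S)$ be the sum of $d_j\mu_i$ over all $j\le i$ with $S\cap[j,i]=\emptyset$. Then*

$$\min_S\{C(S)+|S|\}\le an+\frac{1-a}2\sum_i(d_i+\mu_i).$$

**Lemma 5.** *If $|X|=n$ and $k>an$, then*

$$\varepsilon_k(X)\le\frac{(1-a)^2\sum_i\delta_i}{4(k-an)}.$$

*Proof.* Fix $\pi$ and put $D=\sum_i\delta_i$. For $z\ge0$, define

$$\phi(z)=\min\Big\{\sum_{j\le i}\delta_j\pi_i(1-p[j,i])_+:\ p\ge0,\ p[1,n]\le z\Big\}.$$

We have $(x_j-x_{j-1})/x_i\le\delta_j$ for $j\le i$. By Lemma 1 and identity (6) in Appendix A.1, some set of at most $k$ points loses at most $\phi(k)$ against $\pi$.

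The function $\phi$ is convex and nonincreasing, and it vanishes for $z\ge n$. We may assume $\phi(k)>0$, so $\phi$ has a subgradient $-\lambda<0$ at $k$. Set $d_j=\delta_j/\sqrt{\lambda D}$ and $\mu_i=\pi_i\sqrt{D/\lambda}$. For every $S$, taking $p$ to be its indicator vector gives

$$\phi(k)+\lambda k\le\phi(|S|)+\lambda|S|\le\lambda\big(C(S)+|S|\big).$$

Lemma 4 now yields $\phi(k)\le(1-a)\sqrt{\lambda D}-\lambda(k-an)$. Maximizing the right side over $\lambda$ proves the claim. ∎

Note that $1-2a=1/\sqrt3$ and $\sqrt3(1-a)^2/4=\kappa$. Lemma 5 with $n=2m$ and $k=m$, together with (4), proves the upper bound in (d).

For (b), let $X\subseteq[M]$ have at most $2m$ points, and put $J=\lceil m/L\rceil=o(m)$. Keep all points of $X\cap[J]$, and apply Lemma 5 to the remaining points, if any, with $k=m-J$. Since $1-y\le\ln(1/y)$, the remaining set has

$$\sum_i\delta_i\le1+\ln(M/J)\le1+L+\ln L.$$

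Hence

$$\varepsilon_m(X)\le\frac{(1-a)^2(1+L+\ln L)}{4(m/\sqrt3-J)}=(\kappa+o(1))\frac Lm.$$

Since $L/m\to0$, the same asymptotic bound holds for $1/(1-E)-1$.

**Showing Part (c).** Here $\zeta\to0$, so $\eta=\zeta(1+\ln(1/\zeta))\to0$. Take $X$ as in (4), and put $y_i=1-\delta_i$ and

$$\varepsilon=\frac{m+(2m-1)\zeta\eta}{2m+(2m-1)\zeta},\qquad 1-p_i=\varepsilon+(\varepsilon-\eta)\min\{y_i,\eta\}.$$

Eventually $\eta\le\varepsilon\le1/2$, and then $1-p_i\le(1+\eta)/2$. Thus $1-p[j,i]\le\eta$ for $j<i$. The left side of (2), divided by $x_i$, is at most

$$(1-y_i)(1-p_i)+y_i\eta\le(1-y_i)\varepsilon+(\varepsilon-\eta)y_i+y_i\eta=\varepsilon.$$

Both $y_i$ and $\eta$ are at least $\zeta(1+\ln(y_i/\zeta))$ for $i\ge2$. Since $\prod_{i\ge2}y_i\ge\zeta^{2m-1}$, we obtain

$$\sum_i(1-p_i)\ge2m\varepsilon+(2m-1)\zeta(\varepsilon-\eta)=m.$$

So $p[1,2m]\le m$, and Lemma 2 gives

$$E\le\varepsilon=\frac12-(1+o(1))\frac{2m-1}{4m}\zeta.$$

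Substituting into $1/(1-E)$ proves the upper bound in (c). ∎

## 5 Increasing the Number of Bid-Quantity Pairs

Theorem 3.1 also shows how many pairs a UF bidder needs against richer benchmarks.

**Theorem 5.1.** *(a) $\mathrm{PoUF}_{m,k}(\mathbf v)=1$ if and only if $k\ge\min\{2m,M-h+1\}$. The supremum of $\mathrm{PoUF}_{m,k}(\mathbf v)$ over all curves and demands is $\max\{1,2m/k\}$.*

*(b) For $k<M$, over curves with maximum demand $M$,*

$$1+\frac{\ln(M/k)}{36k}\le\sup_{\mathbf v,\mathcal B}\frac{V^{\rm DYN}(\mathcal B)}{V_k^*(\mathcal B)}\le1+\frac{2\ln(M/k)}k.$$

The proof is in Appendix B.3. The supremum in (a) was known for $k\le m$ (Golrezaei and Sahoo, 2025), and the sufficiency of $2m$ pairs is implicit in their argument.

By (b), any algorithm with sublinear regret against $V_k^*$, including theirs, earns in expectation at least $V^{\rm DYN}/(1+\frac2k\ln\frac Mk)-o(T)$ over $T$ rounds.

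## 6 Conclusion and Open Problems

We determined the price of universal feasibility for every valuation curve, and showed that a loss bounded away from zero requires demand exponential in $m$. Two questions remain. We have not found the leading constant when $\ln M=\Theta(m)$, where Theorem 4.1(d) leaves an asymptotic gap below 8%, or when $M/m$ is bounded. Also, the exact formula maximizes over $O(M^{2m})$ supports, and we do not know whether it can be evaluated in time polynomial in both $m$ and $M$.

## A Omitted Proofs

### A.1 Proofs of Lemmas 1 and 2

**Lemma 1.** Place consecutive half-open intervals of lengths $p_1,\dots,p_n$ on the line. Draw $U$ uniformly from $[0,1)$, and select $i$ if its interval meets $U+\mathbb Z$. A half-open interval of length $z$ contains at most $\lceil z\rceil$ of these points, and $z$ of them in expectation. It contains none with probability $(1-z)_+$. ∎

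**Lemma 2.** For $S\subseteq X$,

$$x_i-\lfloor x_i\rfloor_S=\sum_{j\le i}(x_j-x_{j-1})\,\mathbf 1\big[S\cap\{x_j,\dots,x_i\}=\emptyset\big]. \tag{6}$$

The minimax theorem gives $1\Rightarrow2$. For $2\Rightarrow3$, put $p_i=\Pr[x_i\in S]$ and apply the union bound in (6). Lemma 1 and (6) give $3\Rightarrow1$.

Finally, $1-p[l,i]$ is nondecreasing in $l$. So the left side of (2) is the largest of the suffix sums

$$\sum_{l=j+1}^i(x_l-x_{l-1})(1-p[l,i])=x_i-x_j-\sum_{l=j+1}^i(x_l-x_j)p_l,\qquad0\le j\le i.$$

This shows that (2) and (3) are equivalent. ∎

### A.2 Proof of Lemma 4

We use induction on $n$, the case $n=0$ being trivial. Put $s_i=(d_i+\mu_i)/2$ and $z_i=(d_i-\mu_i)/2$. The desired bound is $\sum_i(a+(1-a)s_i)$.

**Case I: some $s_i\ge1$.** Select $i$, at cost $1\le a+(1-a)s_i$. The remaining cost splits into independent instances to the left and right of $i$. Apply induction to both.

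**Case II: some $d_i\mu_i\le a$.** Delete index $i$. Add $d_i$ to $d_{i+1}$ and $\mu_i$ to $\mu_{i-1}$, discarding an amount if that neighbor does not exist. Every $S$ omitting $i$ satisfies $C(S)=C'(S)+d_i\mu_i$, where $C'$ is the cost in the smaller instance. The desired bound decreases by at least $a$, so induction applies.

**Case III: neither holds.** Now $0.45<\sqrt a<s_i<1$ for all $i$. Set

$$\tau=1/\sqrt3,\qquad\sigma=\sqrt3-1,\qquad f(s,s')=(2\sigma-s-s')_+.$$

Apply Lemma 1 with $p_i=a+\frac{1-a}2s_i$. Since $p_i>1/3$, any three consecutive indices contain a selected one. Also, $(1-a)\sigma=1-2a$, so

$$1-p_i=\tfrac{1-a}2(2-s_i),\qquad(1-p_i-p_{i+1})_+=\tfrac{1-a}2f(s_i,s_{i+1}).$$

Consequently, $\mathbb E[C(S)+|S|]$ satisfies the desired bound provided that

$$\sum_{i<n}f(s_i,s_{i+1})(s_i+z_i)(s_{i+1}-z_{i+1})\le\sum_i\big[s_i(1-s_i)^2+(2-s_i)z_i^2\big]. \tag{7}$$

Define

$$\Psi(s,z)=\tfrac12s(1-s)^2+\tfrac12(2-s)z^2+(1-\tau)(1-s)z.$$

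For $s\in[0.45,1]$ we have $(1-\tau)^2<s(2-s)$. The discriminant in $z$ is therefore nonpositive, and $\Psi\ge0$. The $i$th term on the right of (7) is $\Psi(s_i,z_i)+\Psi(s_i,-z_i)$. Hence (7) follows by summing the next claim over $(s,z,s',z')=(s_i,z_i,s_{i+1},-z_{i+1})$.

**Claim 1.** *For $s,s'\in[0.45,1]$ and real $z,z'$,*

$$\Delta:=\Psi(s,z)+\Psi(s',z')-f(s,s')(s+z)(s'+z')\ge0.$$

*Proof.* We may assume $f=f(s,s')>0$. Write $s=u+y$ and $s'=u-y$. Then $0.45\le u<\sigma$, $|y|\le u-0.45$, and $f=2(\sigma-u)$. Put

$$P=(1-\tau)(1-u)-fu=(u-\tau)(2u-\sigma),\qquad R=1-\tau-f=2u+3-7\tau.$$

Expanding gives

$$\begin{aligned}\Delta={}&3u(u-\tau)^2+(u-2+2\sigma)y^2+(P-Ry)z+(P+Ry)z'\\&+\tfrac12(2-s)z^2+\tfrac12(2-s')z'^2-fzz'.\end{aligned}$$

We have $2-s-f=2-2\sigma+s'>0.98$, and likewise $2-s'-f>0.98$. So the second line is at least $0.49(z^2+z'^2)$. Minimizing over $z$ and $z'$ gives

$$\Delta\ge\Big(3u-\frac{(2u-\sigma)^2}{0.98}\Big)(u-\tau)^2+G(u)y^2,\qquad G(u)=u-2+2\sigma-\frac{R^2}{0.98}.$$

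Since $0<2u-\sigma\le u<0.98$, the first coefficient is at least $2u\ge0.9$.

The function $G$ is concave, with $G(0.55)>0.010$ and $G(\sigma)>0.013$. This proves the claim for $u\ge0.55$.

For $u\le0.55$ we have $|R|<0.15$, so $G(u)\ge u-0.56\ge u-\tau$. Also $y^2\le0.01$ and $\tau-u>0.027$. Therefore

$$\Delta\ge(\tau-u)\big(0.9(\tau-u)-0.01\big)>0.\qquad∎$$

## B Tight Lower Bounds

### B.1 Lower Bounds for Theorem 4.1(a), (c) and (d)

Taking $j=i-1$ in (3) gives $p_i\ge1-\varepsilon/\delta_i$. Summing over $i$ and using Lemma 2,

$$\varepsilon_k(X)\ge\frac{n-k}{\sum_i1/\delta_i}. \tag{8}$$

For $\xi\in(0,1)$, let $x_1=1$ and $x_i=\lceil x_{i-1}/\xi\rceil$ for $2\le i\le2m$. Then $\delta_i\ge1-\xi$ and

$$x_{2m}\le\sum_{j=0}^{2m-1}\xi^{-j}\le\xi^{-(2m-1)}\min\Big\{2m,\frac1{1-\xi}\Big\}.$$

Whenever the last expression is at most $M$, (8) gives

$$E\ge\frac{m(1-\xi)}{2m-\xi}=\frac12-\frac{(2m-1)\xi}{2(2m-\xi)}\ge\frac{1-\xi}2. \tag{9}$$

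**Part (d).** The bound is trivial for $M\le2m$. Otherwise take $\xi=(2m/M)^{1/(2m-1)}$ in (9).

**Part (c).** Take $\xi=\zeta(1+2\zeta)$. For $\zeta\le1/5$ we have $(1+2\zeta)(1-\xi)\ge1$, so (9) applies. It gives $E\ge\frac12-(1+o(1))\frac{2m-1}{4m}\zeta$.

**Part (a).** For $M>2m$, the choice of $\xi$ in part (d) satisfies $\xi\le2\zeta$. Hence $\mathrm{PoUF}_m(M)\ge2/(1+\xi)\ge2-4\zeta$. For $M\le2m$ this bound is trivial, since $\zeta\ge1/2$.

For the distance from 1, note that $\mathrm{PoUF}_m(M)-1\ge E$. There are three cases.

- If $M\le2m$, then (8) with $X=[M]$ gives $E\ge\frac{2(M-m)}{M(M+1)}\ge\frac{M-m}{3m^2}\ge\frac L{3m}$.
- If $2m<M<4m$, then $X=[2m]$ gives $E\ge\frac1{3m}\ge\frac L{9m}$.
- If $M\ge4m$, the choice in part (d) has $\xi\le e^{-L/(4m)}$. Hence

$$\mathrm{PoUF}_m(M)-1\ge\frac{1-\xi}{1+\xi}\ge\tanh\frac L{8m}\ge\frac19\min\Big\{1,\frac Lm\Big\}.\qquad∎$$

### B.2 Lower Bound for Theorem 4.1(b)

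**Construction.** Recall $\tau=1/\sqrt3$ and $\sigma=\sqrt3-1$. Put

$$n_1=\lfloor\sigma m\rfloor,\qquad n_2=2m-1-n_1,\qquad g=\frac L{n_1+\tau n_2}.$$

Then

$$n_1+\tau n_2=2\sigma m+O(1),\qquad n_1+\tfrac23n_2-m=\tau m+O(1). \tag{10}$$

Start at $y_1=m$. Multiply by $e^g$ for $n_1$ *wide* steps, and then by $e^{\tau g}$ for $n_2$ *narrow* steps. This ends at $y_{2m}=M$. Let $x_i=\lceil y_i\rceil$.

The hypotheses give $g\to0$ and $mg\to\infty$. Uniformly in $i$, the gap $x_i-x_{i-1}$ is therefore $(1+o(1))gx_i$ after a wide step and $(1+o(1))\tau gx_i$ after a narrow step. In particular, $X=\{x_i\}$ eventually consists of $2m$ distinct points of $[M]$.

**Computing the Loss.** Let $\varepsilon=\varepsilon_m(X)$, and take $p$ from Lemma 2. If the step to $i$ is wide, (3) with $j=i-1$ gives

$$p_i\ge1-(1+o(1))\frac\varepsilon g.$$

If the steps to $i-1$ and to $i$ are both narrow, (3) with $j=i-2$ gives

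$$\frac{2p_i+p_{i-1}}3\ge\frac23-o(1)-(1+o(1))\frac{\tau\varepsilon}g,$$

where we used $1/(3\tau)=\tau$. Sum all these inequalities. Each $p_i$ has total coefficient at most 1, so

$$m\ge n_1+\tfrac23n_2-o(m)-(1+o(1))\frac{(n_1+\tau n_2)^2}L\,\varepsilon.$$

By (10),

$$\mathrm{PoUF}_m(M)-1\ge\varepsilon\ge(1-o(1))\frac\tau{4\sigma^2}\cdot\frac Lm=(\kappa-o(1))\frac Lm.\qquad∎$$

### B.3 Proof of Theorem 5.1

**Part (a).** If $n\le k$, then $\varepsilon_k(X)=0$. If $n>k$, then $\varepsilon_k(X)>0$ by (8). With Theorem 3.1, this proves the first statement.

For $n>k$, choose $S=X$ with probability $k/n$ and $S=\emptyset$ otherwise. Lemma 2 gives $\varepsilon_k(X)\le1-k/n$. For $k<2m$, the lower bound (8) tends to $1-k/(2m)$ along $X=\{1,B,\dots,B^{2m-1}\}$ as the integer $B$ grows. Corollary 3.2 completes the proof.

**Part (b).** The upper bound follows from (5) and Corollary 3.2. For the lower bound, put $L=\ln(M/k)$. If $L\le4k$, use $V^{\rm DYN}\ge V_k^{\rm OPT}$ and Theorem 4.1(a).

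If $L>4k$, let $X$ be the set of powers of two in $[M]$, so $n\ge L$, and let $\pi$ be uniform. Each element of $S$ contributes at most $2/n$ to $\sum_i\pi_i\lfloor x_i\rfloor_S/x_i$. By Corollary 3.2, the ratio is at least $L/(2k)\ge1+L/(4k)$. ∎
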